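\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Performance Guarantee for\\
Robust Least Squares Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Panaganti and Kalathil,
which bounds the asymptotic loss of Robust Least Squares Policy Iteration
(RLSPI) in a weighted Euclidean norm. We first observe that their contraction
condition is equivalent to $\beta<1/2$, where $\beta$ is the exploration
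constant. We then show that, in this range, one scalar inequality replaces
their coupled matrix recursions. This gives the published bound when the
constants in the concentrability assumption serve every initial distribution.
If those constants may depend on the distribution, a two-state example shows
that the published statement is false. For that setting we prove the same
bound with a corrected concentrability matrix.
\end{abstract}

\section{Introduction}

A policy trained on a simulator may be deployed on a system with different
dynamics. A Robust Markov Decision Process (RMDP) accounts for this by scoring
each policy under the least favorable model in an uncertainty set
\citep{iyengar,nilim}. For large state spaces, \citet{pk} introduced the RLSPI
algorithm, which alternates a least squares evaluation step, RLSPE($\lambda$),
with greedy improvement. Their main result, Theorem~3 of that paper, bounds
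the loss of the resulting policies by the error of the linear architecture.

Their proof tracks two vectors: the loss relative to the optimal policy, and
the gain between consecutive policies. It bounds both through double series of
transition matrices, solves the two recursions by matrix inversion, and then
passes to a weighted norm. In this paper we show that the gain recursion can
be dropped altogether. Our contributions are the following.

(i) Policy evaluation: We write each increment of the approximate robust
TD($\lambda$) operator as a matrix applied to the increment of its argument.
This is our only lemma. We also reprove the facts about RLSPE($\lambda$) on
which the main theorem rests, so no result of \citet{pk} is assumed.

(ii) Policy iteration: We prove the main theorem, with its original matrices
$H_k$ and its original constants, from one scalar inequality for the loss
(Theorem~\ref{thm:main}). The bound comes out in the stronger sup norm.

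(iii) The concentrability assumption: This assumption is stated for any
initial distribution $\mu$, and its wording leaves open whether the constants
may vary with $\mu$. Theorem~\ref{thm:main} takes them to be common to all
$\mu$. Under the other reading the published statement is false
(Proposition~\ref{prop:example}). We repair it by changing $H_k$ and stating a
condition on the optimal policy that the original proof uses implicitly
(Theorem~\ref{thm:single}).

\subsection{Related Work}

The loss and gain recursions come from the sup norm analysis of approximate
policy iteration \citep{bt}. \citet{munos} gave a componentwise version that
leads to weighted Euclidean norms, and \citet{pk} adapted it to RMDPs. Theirs
is the only earlier argument for the RLSPI theorem that we know of.
\citet{tamar} introduced the exploration condition for RMDPs and proved the
contraction property for $\lambda=0$. Our Theorem~\ref{thm:eval} follows their
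reasoning and that of \citet{tvr}. Treating least squares policy evaluation as
a deterministic contraction with a vanishing perturbation is an idea of
\citet{bbn}. The resolvent form of the non-robust TD($\lambda$) operator is
standard, and \citet{efroni} studied the policies that are greedy for it. The
unrolling used for Theorem~\ref{thm:single} is the usual technique of error
propagation \citep{ms,scherrer}.

Our proof starts from the classical comparison of a greedy policy with an
optimal one, as in \citet{sy}. It departs from the analyses above in its
treatment of the gain. The gain is a difference of two nonnegative losses, so
it is no larger in size than the greater of them. This estimate is too weak
for discount factors near one, but it covers the whole range of the RLSPI
theorem. It also needs no monotonicity, a property that the approximate robust
TD($\lambda$) operator can lack.

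\section{Background and Problem Formulation}
\label{sec:background}

Let $\Ss$ and $\Aa$ be finite sets of states and actions, $r$ a reward
function, and $\alpha\in(0,1)$ a discount factor. Each pair $(s,a)$ has a
nominal transition distribution $P^o_{s,a}$ and a nonempty set $\Pp_{s,a}$ of
possible transition distributions. The uncertainty set is the product of the
sets $\Pp_{s,a}$. A policy is a map $\pi:\Ss\to\Aa$. We write $P_\pi$ for its
\emph{nominal} transition matrix, and define its robust Bellman operator by
\[
(T_\pi V)(s)=r(s,\pi(s))+\alpha\inf_{p\in\Pp_{s,\pi(s)}}p^\top V .
\]
We use two standard facts \citep{iyengar,nilim}. The robust value function
$V_\pi$, the worst-case discounted return of $\pi$, is the unique fixed point
of $T_\pi$. There is a policy $\pi^*$ with $V^*:=V_{\pi^*}\ge V_\pi$ for all
$\pi$.

Inequalities and absolute values are entrywise, as are squares and square
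roots of vectors. For a distribution $\mu$, viewed as a row vector,
$\|x\|_\mu^2=\mu x^2$. For a stochastic matrix $P$, Jensen's inequality gives
$(Px)^2\le Px^2$.

Fix $\beta\in(0,1)$ and $\lambda\in[0,1)$. We call $\pi$
\emph{self-exploring} if
\begin{equation}\label{eq:explore}
\alpha p\le\beta P^o_{s,\pi(s)}\qquad
\text{for all } s\in\Ss \text{ and } p\in\Pp_{s,\pi(s)} .
\end{equation}
This is the condition $\pi_{\exp}(\pi)=\pi$ of \citet{pk}. Summing its entries
gives $\alpha\le\beta$. We set
\[
\eta=\alpha\lambda,\qquad c=\frac{\beta(2-\lambda)}{1-\beta\lambda},
\]
so that $c$ is their constant $c(\alpha,\beta,0,\lambda)$. As in their main
theorem, we assume throughout that the algorithm uses the exact uncertainty
set ($\rho=0$ in their notation) and that $c<1$. Since
$1-c=(1-2\beta)/(1-\beta\lambda)$, we have
\begin{equation}\label{eq:c}
\beta<\frac12,\qquad \frac{c}{1-c}=\frac{(2-\lambda)\beta}{1-2\beta}.
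\end{equation}

\section{Robust Least Squares Policy Evaluation}
\label{sec:eval}

In this section we collect what is needed about the evaluation of one policy.
All proofs are in the appendix.

\subsection{The Approximate Robust TD($\lambda$) Operator}

The operator $\widetilde T^{(\lambda)}_\pi$ of \citet{pk}, which we abbreviate
to $F_\pi$, is
\[
F_\pi V=(1-\lambda)\sum_{m\ge0}\lambda^m\Big[\sum_{t=0}^m(\alpha P_\pi)^t
(T_\pi V-\alpha P_\pi V)+(\alpha P_\pi)^{m+1}V\Big].
\]
Let $R_\pi=(I-\eta P_\pi)^{-1}=\sum_{t\ge0}(\eta P_\pi)^t$. This matrix is
nonnegative, with row sums $1/(1-\eta)$. Summing the geometric series gives
\begin{equation}\label{eq:F}
F_\pi V=R_\pi(T_\pi V-\eta P_\pi V),\qquad\text{and hence}\qquad
F_\pi V_\pi=V_\pi .
\end{equation}

\begin{lemma}\label{lem:linear}
For any policy $\pi$ and vectors $V,W$, there is a matrix $M\ge0$ with row
sums $\alpha$ such that
\[
F_\pi V-F_\pi W=R_\pi(M-\eta P_\pi)(V-W).
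\]
If $\pi$ is self-exploring, then also $M\le\beta P_\pi$.
\end{lemma}

Let $\Phi$ be a feature matrix of full column rank, with rows $\phi(s)^\top$.
For a distribution $d>0$, let $\Pi_d$ be the orthogonal projection onto the
range of $\Phi$ in the norm $\|\cdot\|_d$.

\begin{theorem}\label{thm:eval}
Let $\pi$ be self-exploring, and let $d>0$ be stationary for $P_\pi$. Then
$\Pi_dF_\pi$ is a contraction in $\|\cdot\|_d$ with modulus at most $c$. Its
fixed point $\bar V_\pi=\Phi w_\pi$ satisfies
\[
\|V_\pi-\bar V_\pi\|_d\le\frac{1}{1-c}\,\|V_\pi-\Pi_dV_\pi\|_d .
\]
\end{theorem}

\subsection{The RLSPE($\lambda$) Algorithm}

Let $s_0,s_1,\dots$ be a trajectory of $P_\pi$. With the perturbation sets
$\mathcal U_{s,a}=\Pp_{s,a}-P^o_{s,a}$, define the robust temporal difference
\[
\Delta_w(s,s')=r(s,\pi(s))+\alpha\inf_{u\in\mathcal U_{s,\pi(s)}}u^\top\Phi w
+\alpha\phi(s')^\top w-\phi(s)^\top w .
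\]
The RLSPE($\lambda$) update is
\begin{equation}\label{eq:rlspe}
w_{t+1}=w_t+\frac{\gamma_t}{t+1}B_t^{-1}\sum_{\tau=0}^t
z_\tau\,\Delta_{w_t}(s_\tau,s_{\tau+1}),
\end{equation}
where $z_\tau=\sum_{m=0}^\tau\eta^m\phi(s_{\tau-m})$ and
$B_t=\frac1{t+1}\sum_{\tau=0}^t\phi(s_\tau)\phi(s_\tau)^\top$. Any convention
may be used while $B_t$ is singular. The next result serves only to identify
the output of the inner loop of RLSPI.

\begin{theorem}\label{thm:rlspe}
In the setting of Theorem~\ref{thm:eval}, let $P_\pi$ be irreducible, as it is
when $d$ is its steady state distribution. If $\gamma_t>0$, $\gamma_t\to0$ and
$\sum_t\gamma_t=\infty$, then $w_t\to w_\pi$ with probability one.
\end{theorem}

\section{Robust Least Squares Policy Iteration}
\label{sec:pi}

In this section we state the performance guarantee. Following \citet{pk}, we
analyze RLSPI in terms of value functions, with each evaluation step run to
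its limit. Thus $\bar V_k=\bar V_{\pi_k}$, and $\pi_{k+1}$ is any policy such
that
\begin{equation}\label{eq:greedy}
F_{\pi_{k+1}}\bar V_k\ge F_\pi\bar V_k\qquad\text{for all }\pi .
\end{equation}
Such a policy exists because, by \eqref{eq:F}, $F_\pi\bar V_k$ is the value of
$\pi$ in an ordinary MDP with discount factor $\eta$. From now on, the
subscripts $k$ and $*$ stand for $\pi_k$ and $\pi^*$.

The concentrability assumption of \citet{pk} refers to the following
stochastic matrices, which are defined in their appendix:
\begin{align}
\bar H_j&=\frac{1-\lambda}{c}\sum_{m\ge0}\lambda^m
\Big[\beta\sum_{t=0}^m(\beta P_j)^t+(\beta P_j)^{m+1}\Big],
\qquad j\in\{*,0,1,\dots\},\label{eq:Hbar}\\
H_k&=\frac{(1-c)^2}{2}(I-c\bar H_*)^{-1}\Big[\bar H_*+\bar H_k
+c\bar H_k(I-c\bar H_{k+1})^{-1}(\bar H_{k+1}+\bar H_k)\Big].\label{eq:H}
\end{align}

\begin{assumption}\label{as:pi}
There are positive constants $\delta,C_1,C_2$ and a distribution $\bar\mu$
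such that, for all $k$:\\
(i) $\pi_k$ is self-exploring.\\
(ii) $P_k$ has a stationary distribution $d_k>0$.\\
(iii) $\|V_{\pi_k}-\Pi_{d_k}V_{\pi_k}\|_{d_k}<\delta$.\\
(iv) $\bar\mu\le C_2d_k$, and $\mu H_k\le C_1\bar\mu$ for any distribution
$\mu$.
\end{assumption}

This is their Assumption~3, with constants common to all $\mu$. The following
is their Theorem~3.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:pi}, and with $c<1$, every distribution $\mu$
satisfies
\begin{align}
\limsup_{k\to\infty}\|V^*-V_{\pi_k}\|_\mu
&\le\frac{2c\sqrt{C_1C_2}}{(1-c)^2}\,
\limsup_{k\to\infty}\|V_{\pi_k}-\bar V_k\|_{d_k}\label{eq:main1}\\
&\le\frac{2c\sqrt{C_1C_2}}{(1-c)^3}\,\delta .\label{eq:main2}
\end{align}
The same bounds hold with $\|\cdot\|_\infty$ on the left.
\end{theorem}

The idea is that the limiting sup norms $L$ of the loss and $E$ of the
evaluation error satisfy $L\le2\beta(L+E)$. This can be solved for $L$ because
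$\beta<1/2$. The diagonal of $H_k$ then converts $E$ into a weighted norm.

\begin{remark}
Theorem~\ref{thm:main} also holds when $\pi_{k+1}$ maximizes $T_\pi\bar V_k$,
whatever $\lambda$ is used for evaluation. It suffices to put $\eta=0$ in the
first two steps of the proof.
\end{remark}

The proof shows that $H_k\ge\frac12(1-c)^2I$, so condition (iv) forces
$C_1\ge\frac12(1-c)^2|\Ss|$. It is therefore natural to ask for a version in
which (iv) is imposed on one $\mu$ only. Section~\ref{sec:example} shows that
\eqref{eq:H} must then be changed. Put $q=\beta/(1-\beta)$ and define
\begin{align*}
K_j&=(1-\eta)R_jP_j, &
S_k&=(1-\beta)\big[(1-\eta)I-(\beta-\eta)K_{k+1}\big]^{-1},\\
A_k&=S_k\,\frac{(\beta-\eta)K_*+\eta K_{k+1}}{\beta}, &
G_{k,j}&=A_{k+j}\cdots A_{k+1}\,S_k\,\frac{K_*+K_{k+1}}2,
\end{align*}
where the product $A_{k+j}\cdots A_{k+1}$ is empty for $j=0$. All these
matrices are stochastic. For $S_k$ this follows from the Neumann series, since
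$0\le\beta-\eta<1-\eta$. Our replacement for $H_k$ is the stochastic matrix
\[
\widehat H_k=(1-q)\sum_{j\ge0}q^jG_{k,j}.
\]

\begin{theorem}\label{thm:single}
Let Assumption~\ref{as:pi}(i)--(iii) hold, let $c<1$, and let $\pi^*$ be
self-exploring. Fix a distribution $\mu$, and suppose that
$\mu\widehat H_k\le C_1\bar\mu$ and $\bar\mu\le C_2d_k$ for all $k$. Then
\eqref{eq:main1} and \eqref{eq:main2} hold for this $\mu$.
\end{theorem}

The condition on $\pi^*$ is used implicitly in step (d) of the proof of
Lemma~4 of \citet{pk}. Theorem~\ref{thm:main} does not need it. Like $H_k$,
the matrix $\widehat H_k$ is a discounted average of products of nominal
transition matrices, and it is determined by $\pi_k$ once a tie-breaking rule
is fixed. Its rows are mixtures of the distributions $P^o_{s,a}$. Hence
$\mu\widehat H_k\le C_1\bar\mu$ whenever all $P^o_{s,a}\le C_1\bar\mu$,
regardless of the number of states.

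\section{An Example}
\label{sec:example}

Let $\epsilon=10^{-6}$, $\alpha=\epsilon$, $\beta=2\epsilon$ and
$\lambda=1-\epsilon$. There are two states, two actions, and the single
feature $\Phi=(1,0)^\top$. The first action pays $1-\epsilon$ and moves
according to $d=(1-\epsilon,\epsilon)$, with no uncertainty. In state~1, the
second action pays $1-3\epsilon/4$. Its nominal distribution is $(1/2,1/2)$,
and its uncertainty set contains all distributions. In state~2 the two actions
coincide. So there are effectively two policies, $\pi$ and $\pi'$, which take
the first and the second action in state~1, respectively.

\begin{proposition}\label{prop:example}
In this RMDP, $c<1$, and both policies are self-exploring with positive nominal
matrices. Start RLSPI at $\pi$, and let $\mu=(1,0)$, $\bar\mu=d$, $C_1=9$,
$C_2=1$ and $\delta=2\sqrt\epsilon$. Then Assumption~\ref{as:pi}(i)--(iii)
hold, and the inequalities in (iv) hold for this $\mu$. However,
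$\limsup_k\|V^*-V_{\pi_k}\|_\mu$ exceeds the right sides of both
\eqref{eq:main1} and \eqref{eq:main2}.
\end{proposition}

The failure can be traced to step (b) in the proof of Lemma~4 of \citet{pk},
where a nominal transition matrix is omitted from the bound on the uncertainty
term. This puts weight on the identity in \eqref{eq:Hbar}, so $\mu H_k$ can
underweight the states that are one transition away from $\mu$.

\section{Conclusion and Future Work}

The RLSPI guarantee follows from a linearization of the evaluation operator
and one scalar inequality. With the original matrices, it is true when the
concentrability constants serve all initial distributions, and false in
general when they serve only one. In the latter case it holds with
$\widehat H_k$ and a self-exploring optimal policy. We have not treated
approximate uncertainty sets, which lie outside the original main theorem. It
would also be interesting to analyze the rule \eqref{eq:greedy} for
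$\beta\ge1/2$, where our scalar inequality gives no information.

\section*{Appendix}
\appendix

\section{Proofs of the Results in Section~\ref{sec:eval}}

\subsection{Proof of Lemma~\ref{lem:linear}}

Fix $s$. Let $p_V$ and $p_W$ minimize $p^\top V$ and $p^\top W$ over the
closure of $\Pp_{s,\pi(s)}$. Then
\[
\alpha p_V^\top(V-W)\le(T_\pi V-T_\pi W)(s)\le\alpha p_W^\top(V-W).
\]
So the middle term equals $\alpha p^\top(V-W)$ for some convex combination $p$
of $p_V$ and $p_W$. Take $\alpha p^\top$ as row $s$ of $M$, and apply
\eqref{eq:F}. The last claim holds because \eqref{eq:explore} is preserved by
limits and convex combinations. \qed

\subsection{Proof of Theorem~\ref{thm:eval}}

In Lemma~\ref{lem:linear}, both $M$ and $\eta P_\pi$ lie between $0$ and
$\beta P_\pi$. Hence $|F_\pi V-F_\pi W|\le\beta R_\pi P_\pi|V-W|$. Also
$\|P_\pi x\|_d^2\le dP_\pi x^2=\|x\|_d^2$, and $\Pi_d$ is nonexpansive. So
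$\Pi_dF_\pi$ has modulus at most $\beta/(1-\eta)\le c$, and it has a unique
fixed point. Finally,
\[
\|V_\pi-\bar V_\pi\|_d
\le\|V_\pi-\Pi_dV_\pi\|_d+\|\Pi_dF_\pi V_\pi-\Pi_dF_\pi\bar V_\pi\|_d
\le\|V_\pi-\Pi_dV_\pi\|_d+c\|V_\pi-\bar V_\pi\|_d ,
\]
and rearranging gives the error bound. \qed

\subsection{Proof of Theorem~\ref{thm:rlspe}}

Let $D=\operatorname{diag}(d)$. The increment in \eqref{eq:rlspe} equals
$\gamma_tB_t^{-1}\sum_{s,s'}Z_t(s,s')\Delta_{w_t}(s,s')$, where
\[
Z_t(s,s')=\sum_{m\ge0}\frac{\eta^m}{t+1}\sum_{\tau=m}^t
\phi(s_{\tau-m})\,\mathbb I\{s_\tau=s,\ s_{\tau+1}=s'\}.
\]
In a finite irreducible chain, the empirical frequency of each finite path
converges almost surely to its stationary probability. Apply this for each
$m$, and use dominated convergence in $m$. Almost surely,
\[
B_t\to B:=\Phi^\top D\Phi,\qquad
Z_t(s,s')\to Z(s,s'):=\sum_xd(x)\phi(x)R_\pi(x,s)P_\pi(s,s').
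\]
Fix such a trajectory. Since
$\sum_{s'}P_\pi(s,s')\Delta_w(s,s')=(T_\pi\Phi w-\Phi w)(s)$ and
$\Pi_d=\Phi B^{-1}\Phi^\top D$, equation \eqref{eq:F} gives
\[
\Phi B^{-1}\sum_{s,s'}Z(s,s')\Delta_w(s,s')
=\Pi_dR_\pi(T_\pi\Phi w-\Phi w)=\Pi_dF_\pi\Phi w-\Phi w .
\]
Let $x_t=\|\Phi w_t-\bar V_\pi\|_d$. Because $\Delta_w$ grows at most linearly
in $w$,
\[
\Phi w_{t+1}=(1-\gamma_t)\Phi w_t+\gamma_t(\Pi_dF_\pi\Phi w_t+\xi_t),
\qquad\text{with}\quad \frac{\|\xi_t\|_d}{1+x_t}\to0 .
\]
Fix $\theta\in(0,1-c)$. By Theorem~\ref{thm:eval},
$x_{t+1}\le(1-\gamma_t(1-c-\theta))x_t+\gamma_t\theta$ for all large $t$. As
$\sum_t\gamma_t=\infty$, it follows that
$\limsup_tx_t\le\theta/(1-c-\theta)$. Letting $\theta\to0$ gives
$\Phi w_t\to\Phi w_\pi$, and hence $w_t\to w_\pi$. \qed

\section{Proofs of the Results in Section~\ref{sec:pi}}

Write $l_k=V^*-V_{\pi_k}\ge0$ and $e_k=V_{\pi_k}-\bar V_k$. The sequence $l_k$
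is bounded because there are finitely many policies. By Theorem~\ref{thm:eval}
and Assumption~\ref{as:pi}(iii), $\|e_k\|_{d_k}\le\delta/(1-c)$. So in both
theorems \eqref{eq:main2} follows from \eqref{eq:main1}.

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{Step 1: Comparing with the optimal policy.} By \eqref{eq:F} and
\eqref{eq:greedy},
\[
l_{k+1}\le(F_*V^*-F_*\bar V_k)+(F_{k+1}\bar V_k-F_{k+1}V_{\pi_{k+1}}).
\]
Lemma~\ref{lem:linear} gives nonnegative matrices $M_*,M$ with row sums
$\alpha$, depending on $k$, such that $M\le\beta P_{k+1}$ and
\begin{equation}\label{eq:key}
l_{k+1}\le R_*\underbrace{(M_*-\eta P_*)(l_k+e_k)}_{u}
+R_{k+1}\underbrace{(M-\eta P_{k+1})(l_{k+1}-l_k-e_k)}_{v}.
\end{equation}

\textit{Step 2: Adding row sums.} Let
$m_k=\max\{\|l_k\|_\infty,\|l_{k+1}\|_\infty\}$. The losses are nonnegative,
so $\eta P_*l_k\ge0$ and $\|l_{k+1}-l_k\|_\infty\le m_k$. Moreover,
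\[
M-\eta P_{k+1}=(\beta-\eta)P_{k+1}-(\beta P_{k+1}-M)
\]
is a difference of nonnegative matrices with row sums $\beta-\eta$ and
$\beta-\alpha$. Therefore, for every $s$,
\[
u(s)\le\alpha m_k+(\alpha+\eta)\|e_k\|_\infty,\qquad
v(s)\le(2\beta-\alpha-\eta)(m_k+\|e_k\|_\infty).
\]
Substituting in \eqref{eq:key} yields
\[
(1-\eta)\|l_{k+1}\|_\infty\le(2\beta-\eta)m_k+2\beta\|e_k\|_\infty .
\]
The sequences $m_k$ and $\|l_k\|_\infty$ have the same finite upper limit $L$.
Thus, by \eqref{eq:c},
\begin{equation}\label{eq:sup}
L\le\frac{2\beta}{1-2\beta}\limsup_k\|e_k\|_\infty
=\frac{2c}{(2-\lambda)(1-c)}\limsup_k\|e_k\|_\infty .
\end{equation}

\textit{Step 3: Changing the norm.} The terms with $t=0$ in \eqref{eq:Hbar}
give $c\bar H_j\ge\beta I$, and so $(I-c\bar H_*)^{-1}\ge I/(1-\beta)$.
Dropping the last term in \eqref{eq:H}, which is nonnegative, we get
\begin{equation}\label{eq:diag}
H_k\ge\frac{(1-c)^2\beta}{c(1-\beta)}\,I\ge\frac{(1-c)^2}{2-\lambda}\,I .
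\end{equation}
Assumption~\ref{as:pi}(iv), applied to the point mass at $s$, gives
$H_k(s,s)\le C_1C_2d_k(s)$. Since $d_k(s)e_k(s)^2\le\|e_k\|_{d_k}^2$, it
follows that
\[
\|e_k\|_\infty\le\frac{\sqrt{(2-\lambda)C_1C_2}}{1-c}\,\|e_k\|_{d_k}.
\]
Insert this in \eqref{eq:sup}, and use $2-\lambda\ge1$ and
$\|l_k\|_\mu\le\|l_k\|_\infty$. This proves \eqref{eq:main1}. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

We start again from \eqref{eq:key}. Both of its terms now contain a matrix of
the form $M-\eta P$, with $0\le M\le\beta P$ and $M\one=\alpha\one$. Any such
matrix satisfies
\begin{equation}\label{eq:rows}
-\eta P\le M-\eta P\le(\beta-\eta)P,\qquad
|(M-\eta P)x|\le\beta(1-\lambda/2)\sqrt{Px^2}.
\end{equation}
To check the last bound, fix $s$ and write $M(s,\cdot)=fp$, where
$p=P(s,\cdot)$ and the density $f$ has values in $[0,\beta]$ and mean $\alpha$
under $p$. Then $\|f-\alpha\|_p\le\|f-\beta/2\|_p\le\beta/2$, which is
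Popoviciu's variance inequality. Hence
\[
\|f-\eta\|_p\le(1-\lambda)\|f\|_p+\lambda\|f-\alpha\|_p\le\beta(1-\lambda/2),
\]
and the Cauchy--Schwarz inequality gives the bound.

Multiply \eqref{eq:key} by $1-\eta$, and apply \eqref{eq:rows} and Jensen's
inequality:
\[
\big[(1-\eta)I-(\beta-\eta)K_{k+1}\big]l_{k+1}
\le\big[(\beta-\eta)K_*+\eta K_{k+1}\big]l_k
+(2-\lambda)\beta\sqrt{\tfrac12(K_*+K_{k+1})e_k^2}.
\]
Multiplying by $S_k/(1-\beta)\ge0$ and using Jensen's inequality again gives
\[
l_{k+1}\le qA_kl_k+(2-\lambda)q\sqrt{G_{k,0}e_k^2}.
\]
Iterate this, moving each $A_i$ under the square root in the same way, and take
norms:
\[
\|l_n\|_\mu\le q^n\|l_0\|_\infty
+(2-\lambda)q\sum_{k+j=n-1}q^j\sqrt{\mu G_{k,j}e_k^2}.
\]
Since $(1-q)q^j\mu G_{k,j}\le\mu\widehat H_k\le C_1C_2d_k$, each summand is at
most $q^{j/2}\sqrt{C_1C_2/(1-q)}\,\|e_k\|_{d_k}$. The sequence $\|e_k\|_{d_k}$
is bounded, so
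\[
\limsup_n\|l_n\|_\mu\le
\frac{(2-\lambda)q}{1-q}\cdot\frac{1+\sqrt q}{\sqrt{1-q}}\,
\sqrt{C_1C_2}\,\limsup_k\|e_k\|_{d_k}.
\]
By \eqref{eq:c}, the first factor equals $c/(1-c)$. In particular $q\le c$, so
the second factor is at most $2/(1-c)$. \qed

\section{Proof of the Result in Section~\ref{sec:example}}

Both policies satisfy \eqref{eq:explore} because $\beta=2\alpha$. Their
nominal matrices are positive, and $c\le3\epsilon$. We have $V_\pi=\one$ and
$T_{\pi'}\one=(1+\epsilon/4,1)^\top\ge\one$. Since $T_{\pi'}$ is a monotone
contraction, $V_{\pi'}\ge T_{\pi'}\one$. So $\pi'$ is optimal, and
$\|V^*-V_\pi\|_\mu\ge\epsilon/4$.

Next we show that RLSPI stays at $\pi$. Both rows of $P_\pi$ equal $d$, so $d$
is stationary and $F_\pi V$ is always a constant vector. The projection
$\Pi_d$ sets the second coordinate to zero. Solving the projected equation
with \eqref{eq:F} gives
\[
\bar V_\pi=(w,0)^\top,\qquad F_\pi\bar V_\pi=w\one,\qquad
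w=\frac{1-\epsilon}{1-\epsilon+\epsilon^3}\in[1-2\epsilon^3,1].
\]
By \eqref{eq:F} again, $F_{\pi'}\bar V_\pi-w\one=R_{\pi'}(y,0)^\top$, where
\[
y=1-\frac{3\epsilon}4-\frac{\eta w}2-(1-\eta)w
\le2\epsilon^3-\frac\epsilon4<0 .
\]
Hence $\pi_k=\pi$ for all $k$.

It remains to check the constants. We have
$\|V_\pi-\Pi_dV_\pi\|_d=\sqrt\epsilon<\delta$ and
$\|V_\pi-\bar V_\pi\|_d\le2\sqrt\epsilon$. Inequality \eqref{eq:diag} uses only
the definition of $H_k$, and it gives $H_k(1,1)\ge1-7\epsilon$. As $H_k$ is
stochastic, $\mu H_k\le(1,7\epsilon)\le9d$. The right sides of
\eqref{eq:main1} and \eqref{eq:main2} are therefore at most
\[
\frac{36\,\epsilon^{3/2}}{(1-3\epsilon)^3}<0.04\,\epsilon<\frac\epsilon4 ,
\]
which proves Proposition~\ref{prop:example}. \qed

\end{document}
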